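# A Short Proof of the Hardness of Computing the MCD-Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Covariance Determinant estimator (MCD) resists outliers by using only those $h$ of $N$ data points in $\mathbb{R}^d$ whose covariance matrix has the smallest determinant. Bernholt and Fischer proved that the associated decision problem is NP-complete when the dimension is part of the input.

We give a short proof of their theorem by a direct reduction from CLIQUE. It rests on the Cauchy–Schwarz inequality, the monotonicity of the determinant and one count of edges. As in the original, data points may be repeated, $d<N/2<h<N$, the threshold is positive, and all $h$-element subsets of the constructed inputs have positive definite covariance matrices.

**Keywords:** Robust statistics, minimum covariance determinant, NP-completeness

## 1 Introduction

A few gross errors in a sample are enough to ruin its mean and its covariance matrix. Robust statistics therefore looks for estimators that depend only on a well-behaved majority of the observations. Rousseeuw's MCD-estimator [12] chooses the majority that is most concentrated, as measured by the determinant of its covariance matrix. In practice this subset is sought by heuristics such as that of [13].

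We first fix the notation. A set of points may contain repeated elements, which are counted with their multiplicity.¹ For a set $\mathcal{Y}$ of $h$ points in $\mathbb{R}^d$, the *mean*, the *second moment matrix* and the *covariance matrix* are

$$\mathbf{t}=\frac1h\sum_{\mathbf{x}\in\mathcal{Y}}\mathbf{x}\,,\qquad M(\mathcal{Y})=\sum_{\mathbf{x}\in\mathcal{Y}}\mathbf{x}\mathbf{x}^T,\qquad C(\mathcal{Y})=\frac1h\,M(\mathcal{Y})-\mathbf{t}\mathbf{t}^T .$$

We abbreviate $\det C(\mathcal{Y})$ to $\det(\mathcal{Y})$.

**Definition 1.1 (MCD)** *An input consists of a set $\mathcal{X}$ of $N$ points in $\mathbb{Q}^d$ and an integer $h$, where $d<N/2<h<N$. The problem MCD is to minimize $\det(\mathcal{X}')$ over the $h$-element subsets $\mathcal{X}'\subset\mathcal{X}$. Its decision version MCDd also receives a rational number $B>0$ and asks whether the minimum is at most $B$. Numbers are written in binary.*

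Geometrically, $\det(\mathcal{X}')$ is proportional to the squared volume of an ellipsoid fitted to $\mathcal{X}'$. Minimizing the volume of the smallest ellipsoid that encloses $\mathcal{X}'$ instead gives the *Minimum Volume Ellipsoid* problem (MVE).

Bernholt and Fischer [2] gave a polynomial algorithm for fixed $d$, which we do not revisit. Their main theorem [2, Theorem 4.4] states that MCDd is NP-complete when $d$ varies. Its proof determines the structure of an optimal subset. It combines an exchange lemma from [13] with a case analysis of Mahalanobis distances, part of which is left to computer algebra. The subset is then transformed, along a family of marked trees, into a standard configuration whose determinant is estimated by Geršgorin's theorem.

A second route goes through exact fits: $\det(\mathcal{X}')=0$ if and only if $\mathcal{X}'$ lies on a hyperplane. Bernholt [1] used exact fits to treat many robust estimators at once, including MCD and MVE. Khachiyan [11] had shown that detecting hyperplanes through many points is NP-hard; see [7] for a padded version and [5, Appendix A] for the consequence for MVE. This route is brief if one quotes the hardness of the hyperplane problem. A complete proof must also establish that hardness, arrange $d<N/2<h$, and replace the threshold zero by a positive one. Its yes-instances then have a singular optimal covariance matrix, whereas the instances of [2] are nonsingular. Recovering this property takes a further perturbation argument.

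The proof given here needs no intermediate problem, no perturbation and no information about optimal subsets. We construct integer points such that *every* $h$-element subset contains the origin and all unit vectors. The origin lets us disregard the mean. The unit vectors let us complete any linearly independent points of the subset to a basis. The lower bound, which occupies most of the proof in [2], then comes down to the fact that a nonzero multiple of $L^r$ has absolute value at least $L^r$.

Several ideas are borrowed. From [2] we keep the plan of the reduction: one coordinate per vertex, one point per edge, many auxiliary points on a much smaller scale, and a determinant that responds to the dimension spanned by the large points. The vectors $\mathbf{e}_i-\mathbf{e}_j$ that we use for edges are the usual representation of the graphic matroid. Lowering their rank by deletions is the minimum $k$-cut problem (see [9]), whose hardness Goldschmidt and Hochbaum [6] also derived from CLIQUE. Protecting auxiliary points by taking $m$ copies, when only $m-\binom k2$ points may be discarded, occurs in the work of Fomin et al. [4] on principal components with outliers. None of these hardness results is used below.

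Section 2 contains the one property of covariance matrices that we need, and Section 3 contains the reduction.

¹ This is the convention of [2], whose hard instances also have repeated points. The general position assumption made there for the algorithm is not part of the problem MCDd.

## 2 MCD and Second Moments

For symmetric matrices, $P\preceq Q$ means that $\mathbf{u}^TP\mathbf{u}\le\mathbf{u}^TQ\mathbf{u}$ for all vectors $\mathbf{u}$. The determinant is monotone in this order [8, Section 7.7]:

$$0\preceq P\preceq Q\quad\Longrightarrow\quad\det P\le\det Q . \tag{1}$$

The following lemma removes the mean from all later calculations. Its left half is Samuelson's inequality [14], applied to the origin.

**Lemma 2.1** *If a set $\mathcal{Y}$ of $h$ points contains the origin, then*

$$\frac{1}{h^2}\,M(\mathcal{Y})\;\preceq\;C(\mathcal{Y})\;\preceq\;\frac1h\,M(\mathcal{Y}) .$$

**Proof.** Fix a vector $\mathbf{u}$. At most $h-1$ of the numbers $\mathbf{u}^T\mathbf{x}$, $\mathbf{x}\in\mathcal{Y}$, are nonzero. By the Cauchy–Schwarz inequality,

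$$0\le(\mathbf{u}^T\mathbf{t})^2=\frac1{h^2}\Big(\sum_{\mathbf{x}\in\mathcal{Y}}\mathbf{u}^T\mathbf{x}\Big)^2\le\frac{h-1}{h^2}\,\mathbf{u}^TM(\mathcal{Y})\,\mathbf{u} .$$

Inserting these bounds into $\mathbf{u}^TC(\mathcal{Y})\mathbf{u}=\frac1h\mathbf{u}^TM(\mathcal{Y})\mathbf{u}-(\mathbf{u}^T\mathbf{t})^2$ gives both inequalities. $\square$

## 3 The Hardness Result

We start from one of Karp's NP-complete problems [10].

**Definition 3.1 (CLIQUE)** *Given a simple graph $G$ with vertices $1,\dots,n$ and $m$ edges, and an integer $k$ with $3\le k\le n$, decide whether $G$ has a $k$-clique, that is, $k$ pairwise adjacent vertices.*

We may assume $m>\binom k2$, because adding disjoint edges on new vertices does not change the answer.

**Theorem 3.2 (Bernholt and Fischer)** *With the dimension as part of the input, MCDd is NP-complete. It is NP-hard even on inputs in which every $h$-element subset has a positive definite covariance matrix.*

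**Proof.** The problem is in NP. The subset serves as a certificate, since determinants of rational matrices can be computed exactly in polynomial time [3].

Given $G$ and $k$, put $d=n$ and

$$N=(n+2)m,\qquad h=(n+1)m+\binom k2,\qquad L=N^n,\qquad B=L^{2k-2}.$$

Let $\mathbf{e}_1,\dots,\mathbf{e}_n$ be the unit vectors of $\mathbb{R}^n$. The $N$ points of $\mathcal{X}$ are of two types:

- *Auxiliary points:* $m$ copies of each of $\mathbf{0},\mathbf{e}_1,\dots,\mathbf{e}_n$.
- *Edge points:* the point $L(\mathbf{e}_i-\mathbf{e}_j)$ for each edge $\{i,j\}$ of $G$, where $i<j$.

All numbers are integers with $O(n^2\log N)$ bits, so the construction takes polynomial time. We have $n<N/2$ and $0<N-h<m<N/2$, so the input meets the conditions of Definition 1.1.

Call an $h$-element subset of $\mathcal{X}$ a *selection*. A selection omits only $m-\binom k2$ points. Consequently,

$$\text{every selection contains }\mathbf{0},\mathbf{e}_1,\dots,\mathbf{e}_n\text{ and at least }\tbinom k2\text{ edge points.} \tag{2}$$

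In particular, Lemma 2.1 applies to every selection. Define the *rank* of a selection as the dimension of the linear span of its edge points.

If $G$ has a $k$-clique, Section 3.1 gives a selection with $\det(\mathcal{X}')\le B$. For the converse, Section 3.2 shows that every selection of rank $r$ has $\det(\mathcal{X}')>L^{2r-2}$. Thus its covariance matrix is positive definite, and $\det(\mathcal{X}')\le B$ implies $r<k$. By Section 3.3, the graph then has a $k$-clique. $\square$

### 3.1 An Upper Bound on the Determinant for a Clique

**Lemma 3.3** *If $G$ has a $k$-clique, then some selection $\mathcal{X}'$ satisfies $\det(\mathcal{X}')\le L^{2k-2}$.*

**Proof.** Select all auxiliary points and the $\binom k2$ edge points of the clique. Ordering the coordinates so that the clique comes first, we obtain

$$M(\mathcal{X}')=mI_n+L^2\begin{pmatrix}kI_k-J_k&0\\0&0\end{pmatrix},$$

where $J_k$ is the $k\times k$ matrix of ones. This matrix $M(\mathcal{X}')$ has $k-1$ eigenvalues equal to $m+kL^2$, and all its other eigenvalues equal $m$. Since $m+k\le h$, Lemma 2.1 and (1) give

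$$\det(\mathcal{X}')\le\Big(\frac{m+kL^2}{h}\Big)^{k-1}\Big(\frac mh\Big)^{n-k+1}\le L^{2k-2}. \qquad\square$$

### 3.2 A Lower Bound on the Determinant of Any Selection

**Lemma 3.4** *Every selection $\mathcal{X}'$ of rank $r$ satisfies $\det(\mathcal{X}')\ge L^{2r}/h^{2n}>L^{2r-2}$.*

**Proof.** Take $r$ linearly independent edge points of $\mathcal{X}'$ and extend them by unit vectors to a basis of $\mathbb{R}^n$. Let $A$ be the integer matrix with this basis as its columns. As $r$ of the columns are divisible by $L$, the number $\det A$ is a nonzero multiple of $L^r$.

By (2), all columns of $A$ belong to $\mathcal{X}'$. Hence $AA^T\preceq M(\mathcal{X}')$, and Lemma 2.1 and (1) give

$$\det(\mathcal{X}')\ge\frac{(\det A)^2}{h^{2n}}\ge\frac{L^{2r}}{h^{2n}} .$$

Finally, $h^{2n}<N^{2n}=L^2$. $\square$

### 3.3 Low Rank Forces a Clique

**Lemma 3.5** *If some selection has rank $r<k$, then $G$ has a $k$-clique.*

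**Proof.** Let $F$ be the set of edges whose points are selected. Let $s_1,\dots,s_c\ge2$ be the numbers of vertices in the connected components formed by these edges. The edge points of a component span the vectors that are supported on it and have coordinate sum zero, because $\mathbf{e}_i-\mathbf{e}_j$ is a telescoping sum along a path from $i$ to $j$. Therefore

$$\sum_{a=1}^c(s_a-1)=r\le k-1 .$$

In particular, $s_a\le k$ for every $a$. Together with (2) this yields

$$\binom k2\le|F|\le\sum_{a=1}^c\frac{s_a(s_a-1)}{2}\le\frac k2\sum_{a=1}^c(s_a-1)\le\binom k2 .$$

Equality must hold throughout. Equality in the second step makes each component complete, and equality in the third gives it $k$ vertices. Since $F$ is not empty, $G$ has a $k$-clique. $\square$

This finishes the proof of Theorem 3.2.

### 3.4 Approximation and the MVE

Enlarging $L$ gives a gap version of the theorem. It also gives the hardness of MVE, which is remarked on in [2]. We measure volume in units of the volume of the unit ball.

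**Corollary 3.6** *Fix a polynomial $p$ with nonnegative integer coefficients. For both MCD and MVE on $N$ points in varying dimension, it is NP-hard to compute a number between the optimal value and $2^{p(N)}$ times the optimal value. This holds even if every $h$-element subset has a positive definite covariance matrix.*

**Proof.** Use the same construction with $L=2^{p(N)}N^{2n}$, which still has polynomial length. Lemmas 3.3–3.5 remain valid, since they only require $L$ to be an integer with $L\ge N^n$. The minimum determinant is therefore at most $L^{2k-2}$ if $G$ has a $k$-clique, and at least $L^{2k}/h^{2n}$ otherwise. The ratio of these bounds exceeds $2^{p(N)}$.

For MVE, write an ellipsoid as $\{\mathbf{x}:(\mathbf{x}-\mathbf{z})(\mathbf{x}-\mathbf{z})^T\preceq Q\}$ with $Q$ positive definite. Its volume is $\sqrt{\det Q}$. If it encloses a selection $\mathcal{X}'$, then averaging over $\mathcal{X}'$ gives $C(\mathcal{X}')+(\mathbf{t}-\mathbf{z})(\mathbf{t}-\mathbf{z})^T\preceq Q$. On the other hand, the ellipsoid with $\mathbf{z}=\mathbf{0}$ and $Q=M(\mathcal{X}')$ encloses $\mathcal{X}'$. By (1) and Lemma 2.1, the least enclosing volume $V$ satisfies

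$$\det(\mathcal{X}')\le V^2\le\det M(\mathcal{X}')\le h^{2n}\det(\mathcal{X}') .$$

So the optimal volume is at most $h^nL^{k-1}$ if $G$ has a $k$-clique, and at least $L^k/h^n$ otherwise. The ratio is $L/h^{2n}>2^{p(N)}$. $\square$

## 4 Summary

We have reproved that MCDd is NP-complete in varying dimension, using only inputs whose $h$-element subsets have nonsingular covariance matrices. Once the origin and the unit vectors are forced into every selection, a single integer determinant bounds the covariance determinant from below. This replaces the exchange arguments, the case analysis and the tree transformations of the original proof. The same construction shows that the optimal values of MCD and MVE are NP-hard to approximate within a factor $2^{p(N)}$, for any fixed polynomial $p$ in the number of points.

Like the reduction of [2], ours uses two scales whose ratio is exponentially large. It therefore makes no claim about strong NP-hardness.

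## References

[1] T. Bernholt. Robust estimators are hard to compute. Technical Report 52/05, SFB 475, Universität Dortmund, 2005.

[2] T. Bernholt and P. Fischer. The complexity of computing the MCD-estimator. *Theoretical Computer Science*, 326:383–398, 2004. Our numbering and description follow the technical report version of November 6, 2001.

[3] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

[4] F. V. Fomin, P. A. Golovach, F. Panolan, and K. Simonov. Refined complexity of PCA with outliers. arXiv:1905.04124, 2019.

[5] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

[6] O. Goldschmidt and D. S. Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. *Mathematics of Operations Research*, 19:24–37, 1994.

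[7] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *Conference on Learning Theory*, 2013. arXiv:1211.1041.

[8] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[9] G. Joret and A. Vetta. Reducing the rank of a matroid. arXiv:1211.4853, 2012.

[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[11] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11:138–153, 1995.

[12] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

[13] P. J. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics*, 41:212–223, 1999.

[14] P. A. Samuelson. How deviant can you be? *Journal of the American Statistical Association*, 63:1522–1525, 1968.
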